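# How Fast Can Players Sort? Information and the Speed of Learning in Market Entry Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the market entry experiments of Duffy and Hopkins, announcing the number of entrants did little to speed convergence to a pure equilibrium, while showing who entered did a great deal. Standard learning models predict no effect of the second kind of information. We prove that the fastest possible learning in large groups follows the experimental pattern. Suppose that $N$ players tremble with a fixed probability, that the equilibrium share of entrants has a limit in $(0,1)$, and that learning must, with prescribed probability, leave an equilibrium start undisturbed. The least worst-case time to reach a pure equilibrium is then asymptotically proportional to $N$ when players see only their own payoffs. It is proportional to $N$, *with the same constant*, when they also see the number of entrants, and to $\log N$ when they see individual actions. We find both constants. A gap of order $N$ also separates aggregate from individual information for models that treat players alike, recover from every initial state, and then hold an equilibrium for at least $N^4$ periods. Finally, for any finite game whose noisy feedback satisfies an identification condition, we determine the optimal time to leading order as the permitted probability of leaving an equilibrium tends to zero.

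*Journal of Economic Literature* classification numbers: C72, C73, D83.

Keywords: Market Entry Games, Learning, Sorting, Speed of Convergence, Feedback.

## 1 Introduction

In a market entry game, each of $N$ players chooses between a safe outside option and a market whose return falls with the number who use it. In a pure equilibrium identical players divide into insiders and outsiders. Duffy and Hopkins (2001, published in 2005) called this outcome sorting and argued that it is the long-run prediction of both reinforcement learning and stochastic fictitious play. They then asked how long sorting takes and how the wait depends on what players are told.

Their experiment gave an answer that their models could not explain. Subjects who saw only their own payoffs sorted slowly, and subjects who were also told the number of entrants did no better. Subjects who saw the choice of each opponent sorted much faster. Yet payoffs depend only on the number of entrants, and none of the models considered responds to anything more.

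Rather than propose one more model, we ask how fast *any* learning rule can be under each of the three treatments. We assume that players occasionally tremble, and we ask of a rule that it rarely abandon an equilibrium. Our main result, Proposition 1, concerns large markets with a fixed tremble probability and an interior share of entrants. The optimal worst-case times under limited, aggregate and full information satisfy

$$T_L\sim T_A\sim \text{const}\cdot N,\qquad T_F\sim\text{const}\cdot\log N,$$

with explicit constants. To first order, announcing the number of entrants is worth nothing, whereas identifying them shortens the wait exponentially. The optimal time under full information is attained by a simple rule: enter if you are among those with the best attendance records.

The reason is that a player who trembles into the market can be told apart from one who belongs there only by following her over time. Individual records separate regulars from visitors with an error that falls exponentially in the number of periods. In the total, one surplus regular is hidden in noise of order $\sqrt N$, and averaging that noise away takes order $N$ periods.

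Two further results show that the argument is not tied to this formulation. Proposition 2 drops the requirement that equilibrium starts be respected. It applies to models in which all players use the same rule and must reach a long-lived equilibrium from every initial state. Proposition 3 leaves market entry altogether. For any finite game whose feedback identifies play, it gives the exact leading-order trade-off between stability and speed, as the value of a deterministic planning problem. Proposition 4 solves that problem for the three treatments with a fixed number of players.

Earlier work on the speed of sorting studies particular dynamics. Perepelitsa (2015) and Bou Dagher, Perepelitsa and Zatorska (2026) obtain time scales from kinetic approximations to reinforcement learning, in which individual information plays no role. Kash, Friedman and Halpern (2009) study approximate equilibrium in large anonymous games, and find in simulations that statistical information about opponents can help. Bounds that cover all learning rules have mostly concerned ignorance of opponents' payoffs (Hart and Mas-Colell, 2006; Hart and Mansour, 2010) or the lack of common labels (Crawford and Haller, 1990). The lower bound in our Proposition 1 holds even when the game and the labels are commonly known.

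Several ingredients are borrowed. Fudenberg, Levine and Pesendorfer (1998) and Sugaya and Wolitzky (2026) show how noise hides an individual in a large group, with consequences for incentives rather than for learning. Boczkowski et al. (2018) use a related idea to bound the spread of information in noisy populations. Logarithmic repetition is familiar from noisy computation (Feige et al., 1994), and the criterion in Proposition 2 is modelled on loose stabilization (Sudo et al., 2012). Learning by hypothesis testing goes back to Foster and Young (2003). The change of measure in Proposition 3, and the form of its answer, come from sequential analysis (Chernoff, 1959; Lorden, 1971; Graves and Lai, 1997).

The new difficulty is that there are $N$ testers, each with private information, and any one of them can upset the status quo. We show that in a large market their combined tests are no more powerful than a single test of the public totals. We also show that they can be just as powerful when the totals are not announced. As far as we know, the four propositions are new.

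## 2 The Game

A player who stays out earns $v$. A player who enters earns $v+r(c-m)$, where $m$ is the number of entrants and $r>0$. The game is repeated in periods $t=1,2,\dots$

### 2.1 Trembles and Nash Equilibria

In period $t$, player $i$ forms an *intention* $a^i_t\in\{0,1\}$, where 1 denotes entry. Her *action* $x^i_t$ equals her intention with probability $1-\varepsilon$ and is the opposite otherwise. Trembles are independent across players and periods, and $0<\varepsilon<1/2$. Write

$$m_t=\sum_i x^i_t,\qquad \sigma^2=\varepsilon(1-\varepsilon).$$

We call a player an *insider* if she intends to enter and an *outsider* otherwise.

Against $\ell$ other insiders, the expected gain from entry is $r\big(c-1-\varepsilon(N-1)-(1-2\varepsilon)\ell\big)$. So for generic $c$, unless one intention is dominant, the pure Nash equilibria are the profiles with exactly $k$ insiders, for some $1\le k\le N-1$. From now on "equilibrium" means such a profile, and $k$ is our parameter. The results apply equally to the equilibria of the game without trembles, for which $k=\lfloor c\rfloor$.

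### 2.2 Information

Each player always observes her own action. The three treatments differ in what else she sees.

- **Limited information (L).** She sees her payoff. Equivalently, she sees $m_t$ in the periods when she enters.
- **Aggregate information (A).** She sees $m_t$ in every period.
- **Full information (F).** She sees every player's action.

## 3 Varieties of Learning

### 3.1 Stable Rules

Play begins at an arbitrary profile $a_1$, the *start*. Each player knows only her own initial intention. A *rule* specifies each player's later intentions as a function of her initial intention, her past observations and a random seed. Rules may depend on $N$, $k$, $\varepsilon$ and the player's label. Seeds may be correlated across players, but are independent of the start and of the trembles. Memory and computation are unrestricted.

With no further requirement, players $1,\dots,k$ could simply enter from period 2 onward. That procedure would overturn almost every equilibrium it found in place. We exclude it by asking that equilibria be approximate rest points.

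A rule is *$\delta$-stable* if, whenever the start is an equilibrium, the probability that any intention ever changes is at most $\delta$. The *sorting time* $T(\delta,\eta)$ is the least $n$ for which some $\delta$-stable rule has the following property: from every start, with probability at least $1-\eta$, the profile $a_{n+1}$ is an equilibrium and never changes again. Subscripts denote treatments. Clearly $T_F\le T_A\le T_L$.

### 3.2 Anonymous Models

The familiar learning models have a different form. Each player has a state, such as a vector of propensities or beliefs, and convergence is sought from all initial states.

In an *anonymous model*, all players have the same state space and the same updating rule, and a player's state includes her current intention. Updating may use the date, her latest observation and independent private randomization, but not the players' labels. With trembles added, the reinforcement, hypothetical reinforcement, imitation and threshold models of Duffy and Hopkins are of this form and use only aggregate information.

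The *recovery time* $S(H)$ is the least $n$ for which some anonymous model has the following property: from every profile of states at every date $t$, with probability at least $1/2$, the profile $a_{t+n}$ is an equilibrium and is unchanged through date $t+n+H$. The model may depend on $N$, $k$, $\varepsilon$ and $H$. It is free to disturb an equilibrium at which it starts.

### 3.3 Learning by Seniority

The following rule needs full information. Each player keeps her intention for $w$ periods. She then ranks the players by the number of times they entered, and intends to enter if and only if fewer than $k$ opponents rank above her. Ties are broken by label. In the anonymous version, ties are broken by comparing the sequences of actions lexicographically, and the procedure is repeated every $w$ periods with fresh records.

## 4 Learning Speeds in Large Markets

In this section $\varepsilon$ is fixed, $N\to\infty$ and $k/N\to\kappa\in(0,1)$. Let $Z$ be a standard normal variable. Given $\delta,\eta>0$ with $\delta+\eta<1$, define $u,z>0$ by

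$$\Pr\{|Z|>u\}=\delta,\qquad \Pr\{|Z+z|>u\}=1-\eta .$$

All proofs are in the Appendix.

**Proposition 1** *For fixed $\delta,\eta>0$ with $\delta+\eta<1$,*

$$\lim\frac{T_L(\delta,\eta)}{N}=\lim\frac{T_A(\delta,\eta)}{N}=\frac{z^2\sigma^2}{(1-2\varepsilon)^2},\qquad \lim\frac{T_F(\delta,\eta)}{\log N}=\frac1{\log(1/2\sigma)}.$$

*The last limit is attained by the seniority rule.*

For example, let $\varepsilon=0.1$ and $\delta=\eta=0.05$. Without individual information the optimal time is asymptotically about $1.83N$ periods. With it, the seniority rule sorts a thousand players in twenty periods.

The first constant is the one facing a statistician who sees $m_1,m_2,\dots$ and must test whether the number of insiders is $k$ or $k\pm1$. It is not obvious that the players cannot beat her. Together they know the start exactly, and each knows her own trembles. But until somebody moves, they can pool this knowledge only in the crude sense that any one of them may move first. We show that such pooling adds nothing to the public totals.

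Nor is it obvious that players with limited information can match her, since each misses a fixed fraction of the data. Here the same crude pooling is enough. Each player's statistic is a common component plus an individual sampling error. The largest of many such errors is almost deterministic, so the event that *somebody's* statistic crosses a high threshold is almost an event about the common component alone. The players who notice can then alert the rest in a further time that is a negligible fraction of $N$.

The next result shows that the pattern does not depend on respecting equilibrium starts or on using labels.

**Proposition 2** *There are constants $C_1,C_2>0$, depending only on $\varepsilon$ and $\kappa$, such that for all large $N$ and all $H\ge N^4$,*

$$C_1N\log H\le S_A(H)\le S_L(H)\le C_2N\log H,\qquad S_F(H)\le C_2\log H .$$

*The last bound is achieved by the anonymous seniority rule.*

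A model that holds an equilibrium for a long time must have states in which players are reluctant to move. Give one player too many the state of a reluctant insider, and the group is stuck until the surplus becomes statistically visible. Consequently, an anonymous model that uses only totals is slower than seniority by a factor of order at least $N$, even in the full information treatment.

## 5 Learning Speeds in General Games

We now fix the game and let $\delta\to0$. Player $i$ has a finite set $A_i$ of at least two intentions, and $A=\prod_iA_i$. There is a finite set $\Theta$ of type profiles, and player $i$ knows only her own type $\theta_i$. Each $\theta$ has a nonempty set $E(\theta)\subseteq A$ of equilibria. Taking types to be payoff functions gives uncoupled learning of pure Nash equilibria. Taking $|\Theta|=1$ gives a known game.

When the profile of intentions is $b$, the players receive signals from finite sets with joint law $P(b)$, independently of the past. Let $P_i(b)$ be the law of $i$'s signal. Feedback is noisy, in the sense that the support of $P_i(b)$ depends only on $b_i$. For $b_i=e_i$, let $D_i(b,e)$ be the relative entropy of $P_i(b)$ with respect to $P_i(e)$. We consider two kinds of feedback.

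- Feedback is *individual* if, for each $i$ and $b_i$, different profiles $b_{-i}$ give different laws $P_i(b)$. This holds for generic signal laws, even binary ones.
- Feedback is *anonymous* if $|\Theta|=1$, the sets $A_i$ coincide, the set of equilibria is invariant under permutations of the players, and $P_i(b)$ is a common function of $b_i$ and the numbers choosing each intention, injective in those numbers for each $b_i$.

Treatment F is individual, and treatments L and A are anonymous. Rules may now depend on a player's own type. Stability and the sorting time are defined as before, with the requirements imposed for every $\theta$.

Fix a start $a$. The equilibria that player $i$ cannot initially exclude are

$$\mathcal H_i=\{e:\ e_i=a_i,\text{ and } e\in E(\theta')\text{ for some }\theta'\in\Theta\text{ with }\theta'_i=\theta_i\}.$$

Consider a planner who knows $a$ and chooses a sequence of steps $(b^1,d_1),(b^2,d_2),\dots$, each consisting of a profile and a real duration $d_s\ge0$. Player $i$ must be assigned $a_i$ until she is *released*. This happens as soon as the steps completed so far satisfy

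$$\sum_s d_s\,D_i(b^s,e)\ge1\quad\text{for every } e\in\mathcal H_i, \tag{1}$$

and it happens at once if $\mathcal H_i$ is empty. The planner learns a player's type when that player is released. After finitely many steps she must name a profile in $E(\theta)$ that agrees with $a$ on the unreleased players.

Let $\tau(a)\in[0,\infty]$ be the infimum, over her plans, of the largest total duration over $\theta$. Let $\tau=\max_a\tau(a)$. When $|\Theta|=1$, fixing the order of release makes the problem a finite linear program.

**Proposition 3** *If feedback is individual or anonymous, and $0<\eta<1/|\Theta|$, then*

$$\lim_{\delta\to0}\frac{T(\delta,\eta)}{\log(1/\delta)}=\tau .$$

A player cannot move until she has $\log(1/\delta)$ units of evidence against every equilibrium in which she might be taking part. Once she may move, she can act so as to give the others their evidence faster. Everything else, including communicating types and choosing among equilibria, takes negligible time by comparison.

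## 6 Predictions for Small Groups

For the market entry game the planner's problem has a closed-form solution. Let $R_\ell$ be the law of the number of entrants among $N-1$ opponents of whom $\ell$ are insiders. Let $D(\ell,\ell')$ be the relative entropy of $R_\ell$ with respect to $R_{\ell'}$. Put $(w_1,w_0)=(1,1)$ under aggregate information and $(w_1,w_0)=(1-\varepsilon,\varepsilon)$ under limited information. Define

$$f(\alpha,\beta,\alpha^*)=\frac1{\alpha^*}+\frac{1-\alpha/\alpha^*}{\max\{\alpha,\beta\}} .$$

**Proposition 4** *Let $2\le k\le N-2$. Under full information, whatever $N$ and $k$,*

$$\tau=\Big[(1-2\varepsilon)\log\frac{1-\varepsilon}{\varepsilon}\Big]^{-1}.$$

*Under limited or aggregate information, $\tau=\max\{\tau_+,\tau_-\}$, where*

$$\tau_+=f\big(w_1D(k,k-1),\ w_0D(k+1,k),\ w_1D(N-1,k-1)\big),$$

$$\tau_-=f\big(w_0D(k-1,k),\ w_1D(k-2,k-1),\ w_0D(0,k)\big)$$

*are the values of $\tau(a)$ at starts with $k+1$ and $k-1$ insiders.*

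Table 1 evaluates these formulas for $N=6$ and $k=2$, as in the experiment, with an illustrative $\varepsilon=0.1$.

**Table 1: Periods Needed per Unit of $\log(1/\delta)$**

| Start | Limited | Aggregate | Full |
|---|---|---|---|
| One insider too many | 1.64 | 1.41 | 0.57 |
| One insider too few | 4.50 | 1.09 | 0.57 |

Even with six players, individual information cuts the optimal worst-case time by more than half. Announcing the total does little to remove a surplus entrant, because insiders already see the total most of the time. It does help to fill a vacancy. Thus the equality of the first two treatments in Proposition 1 is a large-group phenomenon, and does not hold for six players as $\delta\to0$.

## 7 Conclusions

Information that is irrelevant to payoffs can govern the speed of learning. When players tremble and equilibria must be durable, the identities of the entrants are exponentially more useful than their number in a large market, and announcing the number adds nothing to first order. A model that tracks only average entry cannot capture this, however it is tuned.

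These are worst-case bounds on what is possible, for exact equilibrium and a fixed tremble probability. We have not shown that subjects use the rules constructed here, or that patient players would wish to. Our rules also know the game, which subjects in the limited information treatment did not. The results do suggest two experimental tests. The advantage of individual information should grow with group size, and it should largely disappear if identifiers are reshuffled every period, since that reduces full information to aggregate information.

## Appendix

We repeatedly use the *frozen process*, in which intentions are held at their initial values and each player's rule is fed the resulting observations. A player *calls for a change* if, within $n$ periods of observation, her rule prescribes a new intention. The frozen and actual processes agree until the first change. So the probability that some intention has changed by period $n+1$ equals the probability that somebody calls for a change.

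The first three lemmas assume $k/N\to\kappa\in(0,1)$. The letters $C$ and $c_0$ denote positive constants that may change from line to line.

Put $p_1=1-\varepsilon$, $p_0=\varepsilon$ and $p(\lambda)=pe^\lambda/(1-p+pe^\lambda)$. Define

$$\mu(\lambda)=k\,p_1(\lambda)+(N-k)\,p_0(\lambda),\qquad \mu=\mu(0).$$

Then $\mu'(0)=\sigma^2N$, and for $|\lambda|\le2$ we have $\mu'\ge c_0N$ and $|\mu''|\le N$. Call an integer $m$ *regular* if $m=\mu(\lambda)$ for some $|\lambda|\le1$, and denote this value by $\lambda(m)$. An irregular $m$ has $|m-\mu|\ge c_0N$. By Hoeffding's inequality, if there are $k-1$, $k$ or $k+1$ insiders and $n=O(N)$, then $\mathbf m=(m_1,\dots,m_n)$ is regular in every coordinate with probability $1-o(1)$.

**Lemma 1** *Fix $J$. Let $R$ be the law of the number of entrants in a group whose numbers of insiders and outsiders are within $J$ of $k$ and $N-k$. Uniformly over regular $m$ and $|s-m|\le J$,*

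$$R(s-1)/R(s)=\exp\big(\lambda(m)+O(1/N)\big).$$

**Proof:** We use the theorem of Darroch (1964): a sum of independent Bernoulli variables is unimodal, with every mode within one of its mean. (Pitman, 1997, derives bounds of the present kind from it.) The law proportional to $R(s)e^{\lambda s}$ is that of such a sum, with mean within $2J$ of $\mu(\lambda)$.

For a large constant $C$, the choice $\lambda=\lambda(m)+C/N$ makes this mean at least $s+2$. Hence $R(s-1)/R(s)\le e^\lambda$. The choice $\lambda=\lambda(m)-C/N$ makes it at most $s-2$, which gives the reverse inequality for that $\lambda$. ∎

For regular $\mathbf m$ and $\alpha\in\{0,1\}$, let $Q^\alpha_{\mathbf m}$ be the law on $\{0,1\}^n$ with independent coordinates of means $p_\alpha(\lambda(m_t))$. Write $x^i=(x^i_1,\dots,x^i_n)$.

**Lemma 2** *Let $n\le CN$, and let intentions be frozen at a profile $a$ with $k-1$, $k$ or $k+1$ insiders. Uniformly over such $a$, regular $\mathbf m$ and sets $F_1,\dots,F_N\subseteq\{0,1\}^n$,*

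$$\Pr\{x^i\notin F_i\text{ for all }i\mid\mathbf m\}=\prod_i(1-q_i)+o(1),\qquad q_i=Q^{a_i}_{\mathbf m}(F_i).$$

**Proof:** Fix $J$ and a set $I$ of at most $J$ players. Given $\mathbf m$, the periods are independent. In period $t$, the conditional probability that the players in $I$ take actions $\xi$ is proportional to

$$R\Big(m_t-\sum_{i\in I}\xi_i\Big)\prod_{i\in I}p_{a_i}^{\xi_i}(1-p_{a_i})^{1-\xi_i},$$

where $R$ is the law of the number of other entrants. By Lemma 1, this conditional law has density $1+O(1/N)$ with respect to the product law with means $p_{a_i}(\lambda(m_t))$.

Under either law the logarithm of the density is $O(1/N)$ and has mean $O(1/N^2)$. By Hoeffding's inequality, the sum of these logarithms over the $n$ periods is at most $N^{-1/4}$ in absolute value, except with probability $O(e^{-c_0\sqrt N})$ under either law. Therefore

$$\Pr\{x^i\in F_i\text{ for all }i\in I\mid\mathbf m\}=\big(1+O(N^{-1/4})\big)\prod_{i\in I}q_i+O(e^{-c_0\sqrt N}).$$

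Let $W$ count the players with $x^i\in F_i$, and let $W'$ be a sum of independent Bernoulli variables with means $q_i$. Summing over $I$ gives, conditionally on $\mathbf m$,

$$E\binom Wj=(1+o(1))\,E\binom{W'}j+o(1)\qquad(j\le J).$$

Fix $M>1$. If $\sum q_i\le M$, then $E\binom{W'}j\le M^j/j!$, and the Bonferroni inequalities give

$$|\Pr\{W=0\}-\Pr\{W'=0\}|\le 2M^J/J!+o(1).$$

If $\sum q_i>M$, the cases $j=1,2$ and Chebyshev's inequality give $\Pr\{W=0\}\le1/M+o(1)$, while $\Pr\{W'=0\}\le e^{-M}$. Let $N$, then $J$, then $M$ tend to infinity. ∎

Let $\pi_\ell$ be the law of $m_t$ with $\ell$ insiders, and let $E_\ell$ denote expectation when $m_1,\dots,m_n$ are independent with this law. Put $Y_\pm=\pi_{k\pm1}/\pi_k-1$.

**Lemma 3** *We have $E_kY_\pm^2=O(1/N)$. Suppose that $n/N\to\omega>0$, and put $\zeta=(1-2\varepsilon)\sqrt\omega/\sigma$. Then, with $k$ insiders, the likelihood ratios $L_\pm=\prod_t(1+Y_\pm(m_t))$ converge jointly in law to $\exp(\pm\zeta Z-\zeta^2/2)$.*

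**Proof:** Let $R$ be the law of the number of entrants among the $N-1$ players other than one outsider. Put $\rho=R(m-1)/R(m)$. Then

$$1+Y_+(m)=\frac{\varepsilon+(1-\varepsilon)\rho}{1-\varepsilon+\varepsilon\rho}. \tag{2}$$

Removing an insider instead gives the reciprocal expression for $1+Y_-$. In particular, $1+Y_\pm$ is bounded above and away from zero.

For regular $m$ we have $\lambda(m)=(m-\mu)/(\sigma^2N)+O((m-\mu)^2/N^2)$. So Lemma 1 gives

$$Y_\pm(m)=\pm\frac{(1-2\varepsilon)(m-\mu)}{\sigma^2N}+O\Big(\frac1N+\frac{(m-\mu)^2}{N^2}\Big).$$

For irregular $m$ this holds trivially. Both $Y_\pm$ and the linear term have mean zero under $\pi_k$. Hence the remainder has mean zero, and its variance is $O(N^{-2})$. The first claim follows.

By the central limit theorem, $\sum_tY_\pm(m_t)$ converges jointly to $\pm\zeta Z$. Also $\sum_tY_\pm^2\to\zeta^2$ and $\sum_t|Y_\pm|^3\to0$ in probability. Expanding the logarithm of $L_\pm$ completes the proof. ∎

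**Lemma 4** *Let $g_i:\{0,1\}\to[0,1]$ for $i=1,\dots,M$. Let $\phi_\ell$ be the average of $1-\prod_i(1-g_i(a_i))$ over $a\in\{0,1\}^M$ with $\ell$ ones. Then*

$$\phi_{\ell+1}\le\phi_\ell+\frac1{\ell+1},\qquad \phi_{\ell-1}\le\phi_\ell+\frac1{M-\ell+1}.$$

**Proof:** Each $\phi_\ell$ is affine in each number $g_i(\alpha)$, so we may assume that these numbers are 0 or 1. Draw $a$ uniformly with $\ell+1$ ones and change a uniformly chosen one to zero. The result is uniform with $\ell$ ones. If $g_i(a_i)=1$ for some $i$, the first such coordinate is changed with probability at most $1/(\ell+1)$. This proves the first inequality, and the second is symmetric. ∎

**Proof of Proposition 1:** Since $T_A\le T_L$, the first two limits follow from steps (a) and (b).

*(a) The lower bound for $T_A$.* Suppose that, along a subsequence, a $\delta$-stable rule sorts within $n=\lfloor\omega N\rfloor$ periods, where $\omega$ is such that $\zeta<z$.

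Fix the seeds and a regular $\mathbf m$. Let $F_i(\alpha)$ be the set of own action sequences for which player $i$, with initial intention $\alpha$, calls for a change. Apply Lemma 4 with $g_i(\alpha)=Q^\alpha_{\mathbf m}(F_i(\alpha))$, and average over the seeds to obtain functions $\phi_\ell(\mathbf m)$. Set these to zero for irregular $\mathbf m$.

The law of $\mathbf m$ depends on the start only through the number of insiders. By Lemma 2, therefore, for $\ell=k-1,k,k+1$ the number $E_\ell\phi_\ell$ is within $o(1)$ of the probability of a change from a uniformly random start with $\ell$ insiders. Thus $E_k\phi_k\le\delta+o(1)$ and $E_{k\pm1}\phi_{k\pm1}\ge1-\eta-o(1)$. By Lemma 4, the single test $\phi=\phi_k$ satisfies

$$E_k\phi\le\delta+o(1),\qquad E_k[\phi L]\ge1-\eta-o(1),\qquad L=\tfrac12(L_++L_-).$$

By Lemma 3, $L$ converges in law to $L_\infty=e^{-\zeta^2/2}\cosh\zeta Z$. Put $b=e^{-\zeta^2/2}\cosh\zeta u$. We have $\phi L\le b\phi+(L-b)^+$, and $E_k(L-b)^+=1-E_k\min\{L,b\}$ converges to $E(L_\infty-b)^+$. Hence

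$$1-\eta\le b\delta+E(L_\infty-b)^+=E\big[L_\infty;\,|Z|>u\big]=\Pr\{|Z+\zeta|>u\}.$$

This contradicts $\zeta<z$.

*(b) The upper bound for $T_L$.* Take $\omega$ with $\zeta>z$. Choose $u'>u$ with $\Pr\{|Z+\zeta|>u'\}>1-\eta$. Then take any $\gamma>0$ small enough that

$$\begin{aligned}\Pr\{|Z|>u'-\gamma\}+3\gamma&\le\delta,\\ \Pr\{|Z+\zeta|<u'+\gamma\}+3\gamma&\le\eta,\\ \Pr\{\,||Z|-u'|<\gamma\}+3\gamma&\le\eta.\end{aligned}\tag{3}$$

The rule has a watching phase, in which some players may become *alarmed*, followed by a relay. At the end, an alarmed player $i$ intends to enter forever if $i\le k$ and to stay out forever otherwise. A player who is never alarmed never changes her intention.

We describe the relay first. It has stages $j=j_0,\dots,\lceil\log_2N\rceil-1$. Stage $j$ consists of two halves, each of

$$n_j=\lceil Cj(1+N4^{-j})\rceil$$

periods. Alarmed players intend to enter in the first half and to stay out in the second.

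Each unalarmed player with label at most $2^{j+1}$ computes, for each half, the average number of other entrants over the periods in which she entered. She becomes alarmed at the end of the stage if she has at least $\varepsilon n_j/2$ observations in each half and the first average exceeds the second by more than $(1-2\varepsilon)2^{j-1}$.

Within a stage her entry dates are independent of the others' actions, and the expected difference is $1-2\varepsilon$ times the number of alarmed players. Say that she *errs* if she becomes alarmed when nobody is alarmed, or fails to when at least $2^j$ players are. By Hoeffding's inequality, she errs with probability at most

$$2e^{-c_0n_j}+2e^{-c_04^jn_j/N}\le8^{-j},$$

if $C$ is large in terms of $\varepsilon$. Choose $j_0$ so that the total probability of error, at most $\sum_{j\ge j_0}2^{j+1}8^{-j}$, is below $\gamma$, and so that the relay lasts at most $\gamma N+O(\log^2N)$ periods. If nobody errs, a relay that begins with no alarms ends with none, and a relay that begins with at least $2^{j_0}$ alarms ends with everybody alarmed.

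The watching phase lasts $n=\lceil\omega N\rceil$ periods, during which intentions do not change. Players $1,\dots,G$ act as watchers, where $G$ is a constant chosen below. An outsider among them records every period in which she enters. An insider records each such period independently with probability $\varepsilon/(1-\varepsilon)$. The recording indicators $I_{it}$ are thus independent with mean $\varepsilon$. Watcher $i$ computes

$$Z_i=\frac1{\sigma\sqrt{\varepsilon Nn}}\sum_{t\le n}I_{it}\big(m_t-x^i_t-(\mu-p_{a_i})\big).$$

Suppose that the start has $k+d$ insiders. The bracket is the sum of three terms: the centered number of entrants among nonwatchers, the centered number among the other watchers, and $(1-2\varepsilon)d$. The second term contributes variance $O(G/N)$ to $Z_i$. The third contributes $\sqrt\varepsilon\,d\zeta(1+o(1))$ in probability. The first is independent of all the indicators. By Lyapunov's central limit theorem, it contributes an asymptotically normal vector with variances 1 and covariances $\varepsilon$. So for fixed $d$,

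$$(Z_i)_{i\le G}\ \Rightarrow\ \big(\sqrt\varepsilon\,(Z+d\zeta)+\sqrt{1-\varepsilon}\;\xi_i\big)_{i\le G},$$

where $Z,\xi_1,\dots,\xi_G$ are independent standard normals. If $|d|\to\infty$, then every $|Z_i|\to\infty$ in probability.

Watcher $i$ becomes alarmed if

$$|Z_i|>\sqrt\varepsilon\,u'+\sqrt{1-\varepsilon}\,\sqrt{2\log G}.$$

For fixed $s$, the $s$-th largest of $G$ independent standard normals differs from $\sqrt{2\log G}$ by a quantity that tends to zero in probability. Choose $G$ so large that the following event has probability at least $1-\gamma$: for both $(\xi_i)$ and $(-\xi_i)$, the largest and the $2^{j_0}$-th largest values differ from $\sqrt{2\log G}$ by less than $\gamma\sqrt{\varepsilon/(1-\varepsilon)}$. On this event, in the limit experiment, there is no alarm if $|Z+d\zeta|\le u'-\gamma$, and there are at least $2^{j_0}$ alarms if $|Z+d\zeta|\ge u'+\gamma$.

Every sequence of starts has a subsequence along which $d$ is constant or $|d|\to\infty$. Therefore the following conclusions hold uniformly over starts for large $N$. By the first line of (3), the rule is $\delta$-stable. By the second, from a start with $d\ne0$ everybody ends up alarmed with probability at least $1-\eta$. By the third, from a start with $d=0$ either everybody or nobody ends up alarmed with probability at least $1-\eta$. In each of these cases the final profile is an equilibrium.

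Thus $\limsup T_L/N\le\omega+\gamma$. Let $\gamma\to0$ and then $\zeta\downarrow z$.

*(c) Full information.* Put $B=\log(1/2\sigma)$. The seniority rule always ends in an equilibrium. From an equilibrium start it changes nothing unless some player trembles in at least half of the $w$ periods. By Chernoff's bound this has probability at most $Ne^{-Bw}$. Hence $T_F\le\lceil\log(N/\delta)/B\rceil$.

For the converse, fix $\gamma>0$ and suppose that along a subsequence some $\delta$-stable rule sorts within $n$ periods, where $n$ is the largest even integer below $(1-\gamma)(\log N)/B$. Run the frozen process from a uniformly random start with $\ell\in\{k,k+1\}$ insiders.

Call a player *ambiguous* if she enters exactly $n/2$ times. For either intention this has probability $p=\binom n{n/2}\sigma^n$, and an ambiguous player's record is uniform among balanced sequences. We have $e^{-Bn}/(n+1)\le p\le1/2$, so $Np\to\infty$.

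Let $V$ consist of the seeds, all the actions, and the initial intentions of the unambiguous players. The numbers $U_1,U_0$ of unambiguous insiders and outsiders are independent, with laws $\mathrm{Bin}(\ell,1-p)$ and $\mathrm{Bin}(N-\ell,1-p)$. Given these numbers, the law of $V$ does not depend on $\ell$.

Changing the number of trials of a binomial law by one changes it in total variation by at most its largest atom, which here is $O((Np)^{-1/2})$. So the two laws of $V$ can be coupled to agree with probability $1-o(1)$.

Given $V$, the initial intentions of the ambiguous players are uniform among vectors with $\ell-U_1$ ones. Whether a player calls for a change is then a function of her own initial intention. If an unambiguous player calls for a change, the conditional probability of a change is one for both values of $\ell$. Otherwise Lemma 4, applied to the ambiguous players, shows that the conditional probability for $\ell=k+1$ exceeds that for $\ell=k$ by at most $1/(k-U_1+1)$. This bound tends to zero in probability. Hence $1-\eta\le\delta+o(1)$, a contradiction. ∎

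**Proof of Proposition 2:** *The lower bound.* Suppose that a model with aggregate information has recovery time $n$. We may assume that $n\le N\log H\le H/2$.

There must be a date and a profile of states, with equilibrium intentions, from which the probability of a change in the next $n$ periods is at most

$$1-2^{-1/\lfloor H/n\rfloor}\le 2n/H.$$

Otherwise, by the Markov property, no equilibrium could last $H$ periods with probability $1/2$.

Take one insider's state and one outsider's state from this profile. At the same date, give the first to $k+1$ players and the second to the rest. In the frozen process, each player now faces one more insider than her original did. By Lemma 3, applied to her $N-1$ opponents, the likelihood ratio of her observations has second moment at most $e^{Cn/N}$. By the Cauchy–Schwarz inequality, she calls for a change with probability at most $(2ne^{Cn/N}/H)^{1/2}$.

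The new profile is not an equilibrium, so these $N$ probabilities must sum to at least $1/2$. Therefore

$$e^{Cn/N}\ge\frac H{8N^2n}\ge\frac{H^{1/4}}{8\log H},$$

and $n\ge C_1N\log H$ for large $N$.

*Limited information.* Divide the calendar into identical cycles. A cycle consists of blocks with tolerances

$$h=2^{\lceil\log_2N\rceil},\ \dots,\ 2,\ 1,\ \tfrac12,\ \tfrac14,\ \tfrac14 .$$

The block with tolerance $h$ has $\lceil C(1+N/h^2)\log H\rceil$ periods. A cycle thus lasts $O(N\log H)$ periods. Intentions are constant within a block, and records are erased when a block begins.

Let $k+d$ be the number of insiders in a block. The expected number of entrants other than $i$ is $\varepsilon(N-1)+(1-2\varepsilon)(k+d-a_i)$. Player $i$ equates this to the average she has observed to obtain an estimate $\hat d_i$, and sets $\hat d_i=0$ if she has no observations. At the end of the block:

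- an insider with $\hat d_i>2h$ becomes an outsider with probability $\hat d_i/(k+\hat d_i)$;
- an outsider with $\hat d_i<-2h$ becomes an insider with probability $|\hat d_i|/(N-k+|\hat d_i|)$.

For large $C$, Hoeffding's inequality gives $|\hat d_i-d|\le h$ except with probability $H^{-3}$. So with probability $1-o(1)$, all estimates from complete blocks in a span of $2H$ periods are this accurate. We may therefore analyze the process in which any inaccurate estimate is replaced by $d$.

If $d=0$, nobody moves. Suppose $d>0$, the case $d<0$ being symmetric. No outsider moves. Given the estimates, insiders leave independently, with probabilities within $3h/k$ of $d/(k+d)$. The number who leave has mean within $Ch$ of $d$ and variance at most $d+Ch$. The next discrepancy $d'$ therefore satisfies

$$E|d'|\le Ch+\sqrt{|d|+Ch}\le |d|/4+C'h .$$

By induction, $E|d|\le C''h$ after the block with tolerance $h$. With probability at least $1/2$, then, $|d|\le C''$ when the last block of the cycle begins.

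If $d\neq0$ at that point, every player on the side in excess switches with a probability between $c_0/N$ and $C/N$. The probability that exactly $|d|$ of them switch is therefore bounded away from zero. Thus each complete cycle ends in equilibrium with probability bounded away from zero, whatever its initial state. After a bounded number of cycles, an equilibrium has been reached with probability at least $3/4$, and it persists. This gives $S_L\le C_2N\log H$.

*Full information.* Use the anonymous seniority rule with $w=\lceil C\log H\rceil$. From any state, a complete block ends within $2w$ periods. Its records are all distinct, and so produce an equilibrium, except with probability at most $N^2(1-2\sigma^2)^w$. Each later block disturbs that equilibrium with probability at most $N(2\sigma)^w$. For large $C$, the total failure probability over $H+2$ blocks is below $1/2$. ∎

**Proof of Proposition 3:** Write $\Lambda=\log(1/\delta)$ and fix a small $\gamma>0$.

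*The lower bound.* Suppose that, along a sequence $\delta\to0$, some $\delta$-stable rule sorts within $n\le C\Lambda$ periods. Fix a start $a$. Generate play from a random *tape*, which contains the seeds and, for each period $t$ and profile $b$, an independent draw from $P(b)$. The tape and $\theta$ determine the profiles $b_1=a,b_2,\dots$

Fix $\theta$, a player $i$ and $e\in\mathcal H_i$. Let $\nu$ be the last period before $i$ first changes her intention, and let $y_t$ be her signal in period $t$. For $t\le\nu$, define

$$X_t=\sum_{s\le t}\log\frac{P_i(b_s)(y_s)}{P_i(e)(y_s)} .$$

Let $Q$ be the law of play when, through period $\nu\wedge n$, her signal is drawn from $P_i(e)$ and the other signals are drawn from their conditional law under $P(b_s)$ given hers. On histories through that period, the true law has density $\exp X_{\nu\wedge n}$ with respect to $Q$.

Under $Q$, her rule receives the same input as in the frozen process at $e$, which is an equilibrium for some type profile with her type. Stability gives $Q\{\nu\le n\}\le\delta$. Hence

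$$\Pr\{\nu\le n,\ X_\nu\le(1-\gamma)\Lambda\}\le\delta^\gamma .$$

Moreover, $X_t-\sum_{s\le t}D_i(b_s,e)$, stopped at $\nu$, is a martingale with bounded increments. By Doob's inequality it stays below $\gamma\Lambda$ through period $n$ with probability $1-O(1/\Lambda)$. Thus, with probability $1-o(1)$,

$$\nu\le n\quad\text{implies}\quad\sum_{s\le\nu}D_i(b_s,e)\ge(1-2\gamma)\Lambda. \tag{4}$$

There are finitely many triples $(\theta,i,e)$, and $|\Theta|\eta<1$. For small $\delta$ there is therefore a single tape on which (4) holds for every triple and $b_{n+1}\in E(\theta)$ for every $\theta$.

Let the planner follow this tape. She plays $b_1,\dots,b_n$, each for duration $1/((1-2\gamma)\Lambda)$, and names $b_{n+1}$. By (4), only released players ever change. She can compute each profile from what she knows, because unreleased players keep their initial intentions, and for released players she knows their types, seeds and past signals. Hence $\tau(a)\le n/((1-2\gamma)\Lambda)$, which proves the lower bound.

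*The upper bound.* Assume $\tau<\infty$. We first construct a noiseless procedure and then implement it.

A *script* is a deterministic procedure with $M$ rounds and a final choice. In each round, player $i$ observes the *law* $P_i(b)$ of her signal. Her next intention depends on her type, her initial intention and the laws she has observed. The first round is played at the start. A script is *admissible with weight $h$* if, for every start and type profile, the final choice is an equilibrium and no player changes before (1) holds for her with each completed round given duration $h$.

We claim that, for small $h$, there is an admissible script with $Mh\le\tau+2\gamma$. For each start, fix a plan of total duration at most $\tau+\gamma$.

Suppose that feedback is individual. After one round, everybody knows the start and hence the plan. Before the first step of the plan, and after every step, hold a *roll call* with one round for each pair $(i,\theta_i)$. In that round, player $i$ departs from $a_i$ if and only if she has type $\theta_i$ and the plan has released her. All other players use their initial intentions. After the roll call, everybody knows what the planner knows.

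Play each step $(b,d)$ for $\lceil d/h\rceil$ rounds, while determining release by the plan's original durations. Additional rounds only add nonnegative terms to (1). Pad the script to a common length by repeating the final profile. It is admissible, and $M\le(\tau+\gamma)/h+O(1)$ with the last term independent of $h$.

Suppose instead that feedback is anonymous. After one round, everybody knows how many players began with each intention. They use the plan for a fixed representative start with those numbers. By symmetry, players with the same initial intention are released at the same step.

When such a class is released, hold a roll call with one round for each label. In round $j$, player $j$ departs from her initial intention if and only if she belongs to the class, and all others use their initial intentions. The members thereby learn who they are. The $s$-th member then takes the part of the $s$-th member of that class in the representative start. Each step is played, up to a permutation of the players, as before. The same bound on $M$ holds, and the claim is proved.

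To implement the script, let each round last $\lceil(1+\gamma)h\Lambda\rceil$ periods. At the end of each round, a player estimates the law of her signal by the possible law nearest to her empirical distribution. She follows the script using these estimates, keeping her intention if they are inconsistent with it, and makes no change after her final choice.

There is one safeguard. Her first change is made only if she passes the following test, and if she fails it she keeps $a_i$ forever. For every $e\in\mathcal H_i$, there must be a sequence of profiles, one per completed round and each with $i$-th coordinate $a_i$, under which the likelihood of her signals is at least $NM|A|^M/\delta$ times their likelihood under $e$.

In the frozen process at an equilibrium $e$, each of these likelihood ratios has mean one, and there are at most $M|A|^M$ of them for each player. By Markov's inequality and a union bound, the rule is $\delta$-stable.

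From any start, apply the law of large numbers along the scripted path. With probability tending to one, all the estimates are correct. By admissibility, with probability tending to one, the true sequence of profiles also has log likelihood ratio at least $(1+\gamma/2)\Lambda$ against each $e\in\mathcal H_i$ whenever a first change by $i$ is due. So the tests are passed and the script is carried out. Hence $\limsup T/\Lambda\le(1+\gamma)(\tau+2\gamma)$. ∎

**Proof of Proposition 4:** Under full information, $D_i(b,e)$ equals $K=(1-2\varepsilon)\log((1-\varepsilon)/\varepsilon)$ times the number of coordinates in which $b$ and $e$ differ. From any start that is not an equilibrium, everybody is therefore released by time $1/K$. From a start with $k\pm1$ insiders, each $\mathcal H_i$ contains a profile that differs from the start in one coordinate, so nobody is released earlier. Thus $\tau=1/K$.

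For the other treatments, we first show that $D(\ell,\ell')$ increases as $\ell$ moves away from $\ell'$. Sums of independent Bernoulli variables are log-concave, so the calculation in (2) shows that $R_{\ell+1}/R_\ell$ is increasing. For $\ell\ge\ell'$, the function $\log(R_\ell/R_{\ell'})$ is therefore nondecreasing, and $R_{\ell+1}$ stochastically dominates $R_\ell$. Hence

$$D(\ell+1,\ell')=D(\ell+1,\ell)+\sum_mR_{\ell+1}(m)\log\frac{R_\ell(m)}{R_{\ell'}(m)}\ \ge\ D(\ell,\ell').$$

The case $\ell\le\ell'$ is symmetric.

Consider a start with $k'$ insiders, where $k<k'<N$. The planner can finish exactly when the insiders have been released. Initially, insiders gain evidence at rate $\alpha=w_1D(k'-1,k-1)$ and outsiders at rate $\beta=w_0D(k',k)$.

If $\alpha\ge\beta$, the insiders are released at time $1/\alpha$, and nobody can move earlier. Otherwise the outsiders are released at time $1/\beta$. By monotonicity, the best continuation is then to make them all enter, which raises the insiders' rate to $\alpha^*=w_1D(N-1,k-1)$. The total time is $1/\beta+(1-\alpha/\beta)/\alpha^*$. In both cases it equals $f(\alpha,\beta,\alpha^*)$.

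For $k'=N$ the time is $1/\alpha^*$, which is no larger. Since $f$ is nonincreasing in $\alpha\le\alpha^*$ and in $\beta$, the slowest start with $k'>k$ has $k'=k+1$. This gives $\tau_+$. Exchanging the roles of insiders and outsiders gives $\tau_-$. ∎
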